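# Independent Targets in Offline RL: A Square-Root Law for the Ensemble Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of randomly perturbed value functions can be trained on one shared pessimistic target, or each member can bootstrap from itself. The guarantee for VIPeR (Nguyen-Tang & Arora, 2023) covers shared targets and needs logarithmically many members, whereas its continuous-control experiments use independent targets. We determine how many members independent targets need. Consider linear MDPs with $S$ states, $d$ features, horizon $H$ and a fixed number $A\ge3$ of actions, where $d$ is at least polylogarithmic. If the policy is greedy for the ensemble minimum, the critical size is $\tilde\Theta(\min\{dH,\sqrt{SH}\})$. Above it, the estimates are pessimistic and $K$ episodes give sub-optimality $\tilde O(K^{-1/2})$ under single-policy coverage. Below it, an ensemble of size $M$ can lose $\Omega(H/M)$ however large $K$ is. If the minimum is replaced by the mean minus a multiple of the standard deviation, the critical size becomes $\Theta(\min\{dH,SH\})$. These two rules, often treated as interchangeable, are thus quadratically separated. The square root comes from a dimension-free, nearly quadratic communication lower bound for finding a direction on which independent Gaussian vectors agree.

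## 1 Introduction

An offline reinforcement learning (RL) algorithm must avoid policies that look good only because the data say little about them. A popular remedy is to train $M$ randomized value functions and act on a pessimistic summary of their predictions. With *shared targets*, this summary is also the regression target of every member. With *independent targets*, each member evaluates the current policy by itself, and the summary serves only to choose actions.

Ghasemipour et al. (2022) argue for independent targets, on the basis of an analysis that fixes the policy. Both designs appear in the work of Nguyen-Tang & Arora (2023) on VIPeR. Their Algorithm 1 regresses all members on one pessimistic value function, and they prove that $M=O(\log(SAH/\delta))$ suffices. In their D4RL experiments, each critic bootstraps from its own copy and the actor maximizes the ensemble minimum. This leads to the question of *how large an ensemble with independent targets must be when the policy is chosen by that same ensemble*.

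The difficulty is that the policy can overfit the perturbations. Suppose that $N$ states each offer two equally good actions with opposite perturbations. The minimum lets the most extreme member decide, so each decision favors a given member by about $1/M$ on average. An earlier state that leads uniformly to these $N$ states retains this bias, while its noise averages down to $1/\sqrt N$. Once $N\gg M^2$, every member overestimates the value of that state.

We show that no MDP can do substantially more harm than this example. A union bound over policies would require about $SH\log A$ members. We prove that $\tilde O(\sqrt{SAH})$ suffice, for features of any dimension. The reason is that $M$ players, each holding one member's noise, can compute the greedy policy with $\tilde O(SAH)$ bits of communication, whereas finding a direction in which no member is pessimistic takes $\tilde\Omega(M^2)$ bits. We complement this with matching lower bounds, and show that the mean-minus-deviation rule has no such protection.

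## 2 Related Work

**Ensembles for pessimism.** Gaussian perturbation of regression targets was used for exploration by Osband et al. (2016) and Ishfaq et al. (2021). Nguyen-Tang & Arora (2023) use it to implement the pessimistic value iteration of Jin et al. (2021). Ghasemipour et al. (2022) compute the ensemble mean and variance under independent targets for a fixed policy, so the selection effect studied here does not arise. The analyses of Bai et al. (2022) and Yu et al. (2024) work with the exact posterior deviation. An et al. (2021) and Yu et al. (2024) view the minimum as an approximation of the mean minus a multiple of the deviation. We know of no earlier upper or lower bound on the ensemble size for offline policy optimization with independent targets. For online linear bandits, Janz et al. (2024, 2026) analyze ensembles of size nearly linear in $d$.

**Adaptive data analysis.** Empirical means can be overfitted with linearly many adaptive queries, while noisy or subsampled answers withstand quadratically many (Dwork et al., 2015; Bassily et al., 2016; Blanc, 2023). Our two thresholds are analogous, with members in the role of samples. Those results do not apply here, because the minimum is computed exactly on the entire ensemble. Our lower bound for the mean-minus-deviation rule adapts the majority attack from that literature (Blum & Hardt, 2015).

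Section A.1 discusses related work in communication complexity.

## 3 Preliminaries

We consider an episodic MDP with $S$ states, $A$ actions, horizon $H$, initial state $s_1$, transition kernels $\mathbb P_h$, and rewards in $[0,1]$ with means $r_h$. The Bellman operator is $\mathbb B_hV=r_h+\mathbb P_hV$. A policy $\pi$ has values $V_h^\pi$ and state-action occupancies $d_h^\pi$. We fix an optimal policy $\pi^*$ and write $\mathrm{SubOpt}(\pi)=V_1^{\pi^*}(s_1)-V_1^\pi(s_1)$.

**Offline regime.** The data are $K$ episodes $\{(s_h^k,a_h^k,r_h^k,s_{h+1}^k)\}$, whose actions may depend on earlier episodes. The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most one. Regression on fixed features is the model to which Nguyen-Tang & Arora (2023) reduce wide networks. We work in it directly and do not analyze finite-width training.

**Aggregators.** For $z\in\mathbb R^M$ with mean $\bar z$, and a fixed $\alpha\ge1$, let
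$$\ell_{\min}(z)=\min_i z^i,\qquad \ell_\alpha(z)=\bar z-\alpha\,\mathrm{sd}(z),\qquad \mathrm{sd}(z)^2=\frac1M\sum_i(z^i-\bar z)^2 .$$
Both aggregators are concave, positively homogeneous and $(1+\alpha)$-Lipschitz for $\|\cdot\|_\infty$. Both satisfy $\ell(z+t\mathbf 1)=\ell(z)+t$.

**Notation.** We write $x=(s,a)$ and $\phi_h^k=\phi_h(s_h^k,a_h^k)$. Dropping the member index $i$ gives the vector over all members. Positive constants $c,C$ depend at most on $\alpha$ and may change between lines. The standard Gaussian measure is $\gamma$.

## 4 Algorithm

We keep the data split of VIPeR. Assume $K'=K/H$ is an integer. Step $h$ uses the episodes in $\mathcal I_h=\{(H-h)K'+1,\dots,(H-h+1)K'\}$.

> **Algorithm 1: Perturbed value iteration with independent targets**
>
> **Input:** data, ensemble size $M$, parameters $\sigma,\lambda>0$, aggregator $\ell$.
>
> Set $V_{H+1}^i=0$. For $h=H,\dots,1$:
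>
> 1. For each $i\in[M]$, draw independent $\xi_h^{k,i}\sim\mathcal N(0,\sigma^2)$ and $\zeta_h^i\sim\mathcal N(0,\sigma^2I_d/\lambda)$. Set $Q_h^i=\langle\phi_h,w_h^i\rangle$, where $w_h^i$ minimizes
> $$\sum_{k\in\mathcal I_h}\big(\langle\phi_h^k,w\rangle-r_h^k-V_{h+1}^i(s_{h+1}^k)-\xi_h^{k,i}\big)^2+\lambda\|w+\zeta_h^i\|^2 .$$
> 2. Set $\tilde\pi_h(s)=\arg\max_a\ell(Q_h(s,a))$, breaking ties in a fixed order.
> 3. Set $m_h(s)=\mathbb 1\{\ell(Q_h(s,\tilde\pi_h(s)))\ge0\}$ and $V_h^i(s)=m_h(s)\,Q_h^i(s,\tilde\pi_h(s))$.
>
> **Output:** the policy $\tilde\pi$ and the value estimates $\underline V_h(s)=\ell(V_h(s))$.

Shared targets would use $\underline V_{h+1}$ in place of $V_{h+1}^i$ in Step 1. The factor $m_h$ is the counterpart of VIPeR's truncation at zero. We need it only to keep the members bounded: the pessimism claim of Theorem 1 and all of Theorem 3 also hold with $m_h\equiv1$. We omit the additional out-of-distribution penalty used in VIPeR's D4RL experiments.

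Let $\Lambda_h=\lambda I+\sum_{k\in\mathcal I_h}\phi_h^k(\phi_h^k)^\top$. The vector $\sum_k\phi_h^k\xi_h^{k,i}-\lambda\zeta_h^i$ has covariance $\sigma^2\Lambda_h$ given the data, so
$$w_h^i=\Lambda_h^{-1}\sum_{k\in\mathcal I_h}\phi_h^k\big(r_h^k+V_{h+1}^i(s_{h+1}^k)\big)+\sigma\Lambda_h^{-1/2}g_h^i. \tag{1}$$
Here the vectors $g^i=(g_1^i,\dots,g_H^i)\in\mathbb R^{dH}$ are independent standard Gaussians, independent of the data.

## 5 Sub-optimality Analysis

**Assumption 5.1 (Completeness).** For every $h$ and every real function $V$ on states, $\mathbb B_hV=\langle\phi_h,w_h(V)\rangle$ for some $w_h(V)$ of norm at most $B(1+\|V\|_\infty)$.

Let $\Gamma$ be a deterministic upper bound on $\max_h\log\det(\Lambda_h/\lambda)$, such as $\min\{d,SA\}\log(1+K'/\lambda)$. For $\delta\in(0,1/2)$, define
$$d_*=\min\{d,S\log(2A)\},\qquad L=\log\frac{2MSAH}{\delta},\qquad \beta=B\sqrt\lambda+\sqrt{\Gamma+2\log\frac{H(M+1)}\delta}.$$

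**Theorem 1.** *Let Assumption 5.1 hold and set $\sigma=4H^{3/2}\beta$. Suppose that either*

*(i) $\ell\in\{\ell_{\min},\ell_\alpha\}$ and $M\ge C(Hd_*+\log(1/\delta))$, or*

*(ii) $\ell=\ell_{\min}$ and $M\ge CL\sqrt{SAH}$.*

*Then, with probability at least $1-4\delta$, we have $\underline V_h(s)\le V_h^{\tilde\pi}(s)$ for all $(h,s)$, and*
$$\mathrm{SubOpt}(\tilde\pi)\le\tilde\sigma\;\mathbb E_{\pi^*}\sum_{h=1}^H\|\phi_h(s_h,a_h)\|_{\Lambda_h^{-1}},\qquad\tilde\sigma:=C\sigma\sqrt{d_*+L}.$$

**Remark 1.** Condition (ii) involves neither $d$ nor $K$. The multiplier $\tilde\sigma$ exceeds that of shared-target VIPeR by a factor $\tilde O(\sqrt{Hd_*})$, which we have not tried to optimize.

**Assumption 5.2 (Single-policy coverage).** The episodes are drawn independently from a policy $\mu$ with $d_h^{\pi^*}\le\kappa d_h^\mu$ for all $h$.

**Theorem 2.** *Under the conditions of Theorem 1, Assumption 5.2 and $\lambda\ge1$, with probability at least $1-5\delta$,*
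$$\mathrm{SubOpt}(\tilde\pi)\le\tilde\sigma H\sqrt{2\kappa\Gamma/(\delta K')}.$$

Smaller ensembles cannot be repaired by more data or by a different noise level.

**Theorem 3.** *Let $H\ge8$, $S,d\ge4$ and $M\ge2$. Consider either of the following cases.*

*(a) $\ell=\ell_{\min}$, $d\ge C\log^3(2M)$ and $M\le c\min\{\sqrt{SH},\,dH/\log^3(2M)\}$. Put $\epsilon_M=cH/M$.*

*(b) $\ell=\ell_\alpha$ and $M\le c\min\{SH,dH\}$. Put $\epsilon_M=cH/\sqrt{M\log(2M)}$.*

*For all $\sigma,\lambda>0$ and $K\ge(1+\lambda+\sigma^2)(HM)^C$, there is an instance with $A=3$, satisfying Assumptions 5.1 and 5.2 with $B=10$ and $\kappa=2$, on which $\mathrm{SubOpt}(\tilde\pi)\ge\epsilon_M$ with probability at least $0.9$.*

**Remark 2.** Theorem 3 eventually applies to every tuning with $\lambda+\sigma^2=o(K)$. Among such tunings, Theorems 2 and 3 locate the ensemble size at which the worst-case sub-optimality starts to vanish as $K\to\infty$, at fixed confidence. Table 1 summarizes the result.

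| Targets | Aggregator | Ensemble size | Reference |
|---|---|---|---|
| shared | minimum | $O(\log(SH))$ | Nguyen-Tang & Arora (2023) |
| independent | minimum | $\tilde\Theta(\min\{dH,\sqrt{SH}\})$ | **this work** |
| independent | mean minus deviation | $\Theta(\min\{dH,SH\})$ | **this work** |

*Table 1: Ensemble sizes for fixed $A\ge3$ and fixed confidence. The lower bound in the second row assumes $d\ge C\log^3(SH)$.*

## 6 Conclusion

Independent targets let the policy overfit the ensemble's noise, which raises the required ensemble size from logarithmic to polynomial. The minimum reveals little about most members, and it therefore needs only about the square root of the number of decisions. The sharp dependence on $A$ remains open.

## A Proof of Theorem 1 and Theorem 2

### A.1 Technical Review and Proof Overview

**Technical review.** Our main tool is the communication lower bound in Lemma B.1. The closest result is that of Dagan et al. (2019), who prove an $\Omega(d^2)$ one-way bound for finding an approximate null vector of $d-1$ Gaussian vectors in $\mathbb R^d$. We need many rounds of interaction among $M$ players, in a dimension unrelated to $M$.

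Projections of large Gaussian sets were studied by Chakrabarti & Regev (2012), and martingales of conditional moments along a protocol by Girish et al. (2023). Our averaging over a Gaussian parameter follows PAC-Bayesian margin bounds (Langford & Shawe-Taylor, 2002). The passage from pessimism to sub-optimality follows Jin et al. (2021).

**Proof overview.** We write each member's error as a common regression error plus the projection of $g^i$ on a direction determined by the policy. It then suffices that the aggregate of these projections is negative. Section B reduces this to two statements about protocols, which Section C proves.

### A.2 Proof of Theorem 1

Define the linear operator
$$(\hat{\mathbb P}_hV)(x)=\phi_h(x)^\top\Lambda_h^{-1}\sum_{k\in\mathcal I_h}\phi_h^kV(s_{h+1}^k),$$
acting coordinatewise on vector-valued functions. Let $\iota_h$ embed $\mathbb R^d$ as the $h$-th block of $\mathbb R^{dH}$. Set $f_{H+1}=0$ and $W_{H+1}=0$. With $x=(s,\tilde\pi_h(s))$, define
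$$f_h(s)=m_h(s)\big[\iota_h\Lambda_h^{-1/2}\phi_h(x)+(\hat{\mathbb P}_hf_{h+1})(x)\big],\qquad W_h(s)=m_h(s)(\mathbb B_hW_{h+1})(x).$$
The vectors $f_h(s)$ depend only on the data and on $(\tilde\pi,m)$. Since rewards are nonnegative, $0\le W_h\le V_h^{\tilde\pi}$.

**Lemma A.1.** *Under (i) or (ii), with probability at least $1-\delta$, for all $(h,s)$,*
$$\ell\big((\langle f_h(s),g^i\rangle)_{i\in[M]}\big)\le-\|f_h(s)\|/2 .$$

**Regression errors.** For a function $V$, let
$$e_h(V)=\Lambda_h^{-1/2}\Big(\sum_{k\in\mathcal I_h}\phi_h^k\big[r_h^k+V(s_{h+1}^k)-(\mathbb B_hV)(s_h^k,a_h^k)\big]-\lambda w_h(V)\Big).$$
By (1), for every $V$,
$$Q_h^i=\mathbb B_hV+\langle\Lambda_h^{-1/2}\phi_h,\;e_h(V)+\sigma g_h^i\rangle+\hat{\mathbb P}_h(V_{h+1}^i-V). \tag{2}$$

The functions $W_{h+1},V_{h+1}^1,\dots,V_{h+1}^M$ are determined by the episodes preceding $\mathcal I_h$ and by the perturbations at steps after $h$. Condition on these and apply Lemma E.1. With probability at least $1-\delta$, for every $h$ and each of these functions,
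$$\|e_h(V)\|\le\beta(1+\|V\|_\infty). \tag{3}$$
In particular, $e:=(e_h(W_{h+1}))_{h\in[H]}$ has norm at most $H^{3/2}\beta=\sigma/4$.

**Pessimism.** Take $V=W_{h+1}$ in (2). Backward induction gives
$$V_h^i(s)=W_h(s)+\langle f_h(s),e+\sigma g^i\rangle. \tag{4}$$
The vector $e$ does not depend on $i$, so Lemma A.1 yields
$$0\le\underline V_h(s)\le W_h(s)-\sigma\|f_h(s)\|/4 .$$
This proves $\underline V_h\le V_h^{\tilde\pi}$. It also shows that $\sigma\|f_h(s)\|\le4H$.

**Boundedness.** Given the data, the vectors $f_h(s)$ range over a set of at most $SH(2A)^{SH}$ elements. We use either a union bound over this set or the tail bound for $\|g^i\|$. With probability at least $1-\delta$, for all $(i,h,s)$,
$$|\langle f_h(s),g^i\rangle|\le C\sqrt{Hd_*+L}\,\|f_h(s)\|.$$
By (4), $\|V_h^i\|_\infty\le CH\sqrt{Hd_*+L}$.

**Comparison with $\pi^*$.** With probability at least $1-\delta$, for all $(i,h,x)$,
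$$|\langle\Lambda_h^{-1/2}\phi_h(x),g_h^i\rangle|\le\sqrt{2L}\,\|\phi_h(x)\|_{\Lambda_h^{-1}} .$$
Taking $V=V_{h+1}^i$ in (2) and using (3), we obtain
$$|Q_h^i-\mathbb B_hV_{h+1}^i|\le C\sigma\sqrt{d_*+L}\,\|\phi_h\|_{\Lambda_h^{-1}}.$$
The Lipschitz property of $\ell$ and Jensen's inequality now give, for every action $a$,
$$\underline V_h(s)\ge\ell(Q_h(s,a))\ge(\mathbb B_h\underline V_{h+1})(s,a)-\tilde\sigma\|\phi_h(s,a)\|_{\Lambda_h^{-1}} .$$
Unroll this inequality along $\pi^*$ and use $\underline V_1\le V_1^{\tilde\pi}$. ∎

### A.3 Proof of Theorem 2

Let $y_h=\mathbb E_{x\sim d_h^\mu}\|\phi_h(x)\|^2_{\Lambda_h^{-1}}$. Let $\Lambda_h^k\preceq\Lambda_h$ be the regularized covariance of the episodes in $\mathcal I_h$ before episode $k$. By independence and Lemma E.1,
$$\mathbb Ey_h\le\frac1{K'}\,\mathbb E\sum_{k\in\mathcal I_h}\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\le\frac{2\Gamma}{K'} .$$
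By Markov's inequality, $\sum_hy_h\le2H\Gamma/(\delta K')$ with probability at least $1-\delta$. By coverage and Cauchy–Schwarz, the expectation in Theorem 1 is at most $(\kappa H\sum_hy_h)^{1/2}$. ∎

## B Proof of Lemma A.1

### B.1 Preparation

Let $g^1,\dots,g^M$ be independent standard Gaussians in $\mathbb R^D$. A *protocol* is a finite binary tree. Each internal node asks one player $i$ whether $g^i$ lies in a specified Borel set, and each leaf carries an output.

The inputs that reach a node form a product set $R_1\times\dots\times R_M$. Conditionally on reaching the node, the $g^i$ are therefore independent, with laws $\gamma(\cdot\mid R_i)$.

**Lemma B.1 (Communication lower bound).** *Consider a protocol with at most $e^b$ leaves and depth at most $T\ge1$ that outputs a unit vector $f\in\mathbb R^D$. Let $\delta\in(0,1/2)$ and $L_0=\log(2T/\delta)$. If $M\ge C(\sqrt{bL_0}+L_0^2)$, then $\min_i\langle f,g^i\rangle<-1/2$ with probability at least $1-\delta$. The constant $C$ is absolute.*

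**Lemma B.2 (Simulation).** *Fix the data and let $\ell=\ell_{\min}$. There is a protocol with $b\le CSAHL$ and $\log T\le CL$ that outputs $(\tilde\pi,m)$ with probability at least $1-\delta/2$.*

### B.2 Proof of Lemma A.1

Condition on the data. By homogeneity, it suffices to treat unit vectors.

*Case $M\ge C(dH+\log(1/\delta))$.* Here the claim holds for all unit $f\in\mathbb R^{dH}$ simultaneously. For $\ell_{\min}$, apply Lemma E.3(a) to the halfspaces $\{g:\langle f,g\rangle\le-1/2\}$, which have measure above $0.3$.

For $\ell_\alpha$, let $G$ have rows $g^i$, and put $t=\sqrt{2\log(2/\delta)}$. Apply Lemma E.3(b) to $G^\top\mathbf 1/\sqrt M$ and to the projection of the columns of $G$ onto $\mathbf 1^\perp$. With probability at least $1-\delta$, for all unit $f$,
$$\overline{Gf}\le\frac{\sqrt{dH}+t}{\sqrt M}\le\frac14,\qquad \mathrm{sd}(Gf)\ge\frac{\sqrt{M-1}-\sqrt{dH}-t}{\sqrt M}\ge\frac34 .$$

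*Case $M\ge C(SH\log(2A)+\log(1/\delta))$.* The previous case in dimension one shows that a fixed direction fails with probability at most $Ce^{-cM}$. Take a union bound over the at most $SH(2A)^{SH}$ possible vectors. This completes the proof under (i).

*Case (ii).* If $L>\sqrt{SAH}$, then $L\sqrt{SAH}\ge\max\{SH\log(2A),L\}$, and the previous case applies. Otherwise, take the protocol of Lemma B.2. For each $(h,s)$, relabel its leaves by $f_h(s)/\|f_h(s)\|$, using any unit vector when $f_h(s)=0$.

Apply Lemma B.1 with failure probability $\delta/(2SH)$. We have $L_0\le CL$, so $\sqrt{bL_0}+L_0^2\le CL\sqrt{SAH}$. A union bound over $(h,s)$ and over the failure of the simulation finishes the proof. ∎

## C Proofs of Lemmas in Section B

### C.1 Proof of Lemma B.1

We first choose a test function. The quartic
$$p_0(y)=(y+\tfrac12)(y-1)^2+y^4/6$$
is nonnegative on $[-1/2,\infty)$ and has Gaussian mean $-1/2$. Put $p=(p_0+a)/(a-1/2)$ for a large absolute constant $a$. Then there are absolute constants $c_0,c_1\in(0,1)$ such that
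$$\int p\,d\gamma=1,\qquad p\ge1+c_0\ \text{ on }[-\tfrac12,\infty),\qquad p(y)\ge c_1(1+y^4)\ \text{ on }\mathbb R. \tag{5}$$
Write $\mathbb E_R$ for expectation under $\gamma(\cdot\mid R)$. The next lemma replaces a covering of the unit sphere by a family of tests whose complexity does not depend on $D$.

**Lemma C.1.** *Let $\eta\in(0,1/2)$, $k\ge3$, $q\ge2$ and $\tau=c\eta/\sqrt{kq}$. There is a function $F(R,u)$, defined for Borel sets $R$ of positive measure and polynomial in $u\in\mathbb R^D$, with the following properties.*

1. *$F(\mathbb R^D,u)=1$, and $\gamma(R)F(R,u)$ is additive over disjoint sets.*
2. *Let $f$ be a unit vector and let $\gamma(R)\ge e^{-k}$. Draw $u$ from $\gamma$ conditioned on the slab $U_f=\{u:1/\tau\le\langle f,u\rangle\le1/\tau+1\}$. With probability at least $1-e^{-q}$,*
$$\big|F(R,u)-\mathbb E_R\,p(\langle f,g\rangle)\big|\le\eta\,\mathbb E_R\,p(\langle f,g\rangle). \tag{6}$$

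We prove Lemma B.1 assuming this lemma. Fix an absolute $\eta\in(0,1/4)$ so small that
$$e^{2c_2}:=\big[(1-\eta)^2(1+c_0)\big]^{1-3\eta}(c_1/2)^{3\eta}>1 .$$

**Step 1: Removing unlikely answers.** Let $\varepsilon=\delta/(2T)=e^{-L_0}$. Process the tree from the root, keeping track of the product set defined by the questions retained so far. If one answer at a node has conditional probability below $\varepsilon$, skip the question and follow the other branch.

The new protocol disagrees with the original one with probability at most $T\varepsilon=\delta/2$. From now on we use the new protocol. Every answer in it has conditional probability at least $\varepsilon$.

**Step 2: A family of martingales.** Apply Lemma C.1 with
$$k=\frac{b+2L_0}{\eta M}+L_0+3,\qquad q=L_0+\log(2/\eta).$$
For fixed $u$, give player $i$ the score $Z_i(u)=F(R_i,u)$, where $R_i$ is its current set. Freeze this score permanently just before the first question to player $i$ for which either answer would make it smaller than $c_1/2$.

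All scores start at $1$ and remain at least $c_1/2$. Each question changes at most one score, and by additivity it preserves that score's conditional mean. Hence $\prod_iZ_i(u)$ is a nonnegative martingale. Evaluated at the final leaf, the quantity
$$\Psi=\int\prod_{i=1}^MZ_i(u)\,d\gamma(u)$$
therefore satisfies $\Psi\ge0$ and $\mathbb E\Psi=1$.

**Step 3: Deceptive leaves have large $\Psi$.** Call a leaf *heavy* if its probability is at least $\delta e^{-b}/4$. The other leaves have total probability at most $\delta/4$. Call a leaf with output $f$ *deceptive* if fewer than $\eta M$ players satisfy
$$\mathbb P\big(\langle f,g^i\rangle<-1/2\mid\text{leaf}\big)>\eta .$$

Fix a heavy deceptive leaf $R_1\times\dots\times R_M$. Heaviness gives $\sum_i\log(1/\gamma(R_i))\le b+2L_0$. Thus all but $\eta M$ players satisfy $\log(1/\gamma(R_i))\le(b+2L_0)/(\eta M)$. Call these players *quiet*.

For a quiet player, consider the sets resulting from both answers to each question it is asked on the path to this leaf. There are at most $2T$ such sets. Each has measure at least $\varepsilon\gamma(R_i)\ge e^{-k}$.

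Draw $u$ from $\gamma(\cdot\mid U_f)$. For a given quiet player, (6) holds on all these sets except with probability $2Te^{-q}\le\eta/2$. By Markov's inequality, with probability at least $1/2$ it fails for at most $\eta M$ quiet players.

By (5), the remaining quiet players are never frozen, and their final scores are at least $(1-\eta)\mathbb E_{R_i}p(\langle f,g\rangle)$. Since the leaf is deceptive, at least $(1-3\eta)M$ scores are then at least $(1-\eta)^2(1+c_0)$. All other scores are at least $c_1/2$. Using $\gamma(U_f)\ge e^{-3/\tau^2}$, we obtain
$$\Psi\ge\tfrac12\gamma(U_f)e^{2c_2M}\ge\exp(2c_2M-Ckq).$$
Now $kq\le C(bL_0/M+L_0^2)$, so the hypothesis on $M$ gives $\Psi\ge e^{c_2M}$.

**Step 4: Conclusion.** By Step 3 and Markov's inequality, heavy deceptive leaves have total probability at most $e^{-c_2M}$. At a leaf that is not deceptive, conditional independence bounds the probability of $\min_i\langle f,g^i\rangle\ge-1/2$ by $e^{-\eta^2M}$. The total failure probability is at most
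$$\delta/2+\delta/4+e^{-c_2M}+e^{-\eta^2M}\le\delta. \qquad ∎$$

### C.2 Proof of Lemma C.1

Expand $p=\sum_{n=0}^4a_n\mathrm{He}_n$ in monic Hermite polynomials, so that $a_0=1$. Let $\psi^{=n}$ denote the projection of $\psi\in L^2(\gamma)$ onto the Hermite polynomials of total degree $n$. With $\varrho=\mathbb 1_R/\gamma(R)$, define
$$F(R,u)=\sum_{n=0}^4a_n\,n!\,\tau^n\varrho^{=n}(u).$$
Property 1 follows from linearity.

The projections commute with rotations, so we may take $f$ to be the first coordinate vector. Write $u=(u_1,u')$ and
$$\psi_l(u')=\int\mathrm{He}_l(y)\varrho(y,u')\,d\gamma(y).$$
Then $\psi_l^{=0}=\mathbb E_R\mathrm{He}_l(g_1)$ and
$$\varrho^{=n}(u)=\sum_{j=0}^n\frac{\mathrm{He}_{n-j}(u_1)}{(n-j)!}\,\psi_{n-j}^{=j}(u').$$
On the slab, $\tau^l\mathrm{He}_l(u_1)=1+O(\tau)$ for $l\le4$. Put $\nu=\mathbb E_R(1+g_1^4)$. Separating the terms with $j=0$ gives
$$|F(R,u)-\mathbb E_Rp(g_1)|\le C\tau\nu+C\sum_{j=1}^4\sum_{l=0}^{4-j}\tau^j|\psi_l^{=j}(u')|. \tag{7}$$

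Take $r=1+1/k\le4/3$. For $l\le3$ we have $lr\le4$, so Jensen's inequality yields
$$\|\psi_l\|_r\le\gamma(R)^{-1/(k+1)}\big(\mathbb E_R|\mathrm{He}_l(g_1)|^r\big)^{1/r}\le C\nu .$$
By Lemma E.2(a), $\|\psi_l^{=j}\|_q\le C(kq)^{j/2}\nu$.

Conditioning on the slab leaves $u'$ standard Gaussian. The right side of (7) therefore has $L^q$ norm at most $C\tau\sqrt{kq}\,\nu$. By (5), this is at most $(\eta/e)\,\mathbb E_Rp(g_1)$ when the constant in $\tau$ is small. Markov's inequality for the $q$-th power proves Property 2. ∎

### C.3 Proof of Lemma B.2

Process the pairs $(h,s)$ in decreasing order of $h$. Given the decisions $(\tilde\pi,m)$ recorded for later steps, (1) shows that $X_{ia}=Q_h^i(s,a)$ is a function of $g^i$ alone. Let $\varepsilon=\delta/(2SHM^2A^2)$.

At the start of the stage for $(h,s)$, condition on the current node. Cut the real line at $0$ and at the conditional $\varepsilon,2\varepsilon,\dots$ quantiles of every $X_{ia}$. The cut points and the open intervals they delimit form $n\le2MA/\varepsilon+3$ *bins*. Each open bin has conditional probability at most $\varepsilon$ under each $X_{ia}$.

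Say that a *collision* occurs if values of two different players lie in the same open bin. The players are conditionally independent, so a collision has probability at most $M^2A^2\varepsilon$.

For each action $a$, scan the bins from left to right. Within each bin, ask the players in order whether $X_{ia}$ lies in it, and stop the scan at the first positive answer. This finds the bin containing $\min_iX_{ia}$ and has at most $nM$ outcomes.

The highest of these $A$ bins determines $m_h(s)$. If it is a single point, the actions attaining it tie, and the fixed order determines $\tilde\pi_h(s)$. If it is open and there is no collision, all values in it belong to one already identified player. That player names the best of these actions, using at most $A$ further questions.

Each stage has at most $A(nM)^A$ outcomes and depth at most $AnM+A$. There are $SH$ stages and $\log(nM)\le CL$, which gives the bounds on $b$ and $T$. The output is correct unless some stage has a collision, an event of probability at most $\delta/2$. ∎

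## D Proof of Theorem 3

We first isolate the selection effect. Let $u_1,\dots,u_{S_0}\in\mathbb R^{d_0}$ be unit vectors. For blocks $j\in[n]$ and members $i\in[M]$, let $g_j^i$ be independent standard Gaussians in $\mathbb R^{d_0}$. Put $N=nS_0$ and
$$X_{js}^i=\langle u_s,g_j^i\rangle,\qquad a_{js}=\arg\max_{a=\pm1}\ell(aX_{js}),\qquad Z=\frac1N\sum_{j,s}a_{js}X_{js}\in\mathbb R^M .$$

**Lemma D.1.** *If $N\ge N_0$, then $\ell(Z)\ge z_0$ with probability at least $0.98$ in each of the following cases.*

*(a) $\ell=\ell_{\min}$, $S_0\le M$, and $|\langle u_s,u_{s'}\rangle|\le1/\log(2M)$ for $s\ne s'$. Here $N_0=CM^2$ and $z_0=c\sqrt{\log(2M)}/M$.*

*(b) $\ell=\ell_\alpha$ and $S_0=d_0=1$. Here $N_0=CM$ and $z_0=1/(4\sqrt M)$.*

### D.1 The Hard Instance

**Sizes.** In case (a), take $S_0=\min\{S-3,M\}$ and $d_0=\lceil4\log^3(2M)\rceil$. The required $u_s$ exist, by Hoeffding's inequality and a union bound for random normalized sign vectors. In case (b), take $S_0=d_0=1$.

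We place $J$ blocks at each of $H_0$ steps, so $n=H_0J$. The constraints are $H_0\le H/4$, $JS_0\le S-3$ and $Jd_0\le d-3$. The largest feasible $N$ is at least $c\min\{SH,MdH/d_0\}$ in case (a), and at least $c\min\{SH,dH\}$ in case (b). By hypothesis it is at least $N_0$. Decreasing $H_0$ and then $J$, we arrange that $N_0\le N\le2N_0$. Set
$$v=\lfloor H/2\rfloor,\qquad x_*=\sqrt{2\log(200MN)},\qquad\omega=\frac{v}{8(1+\alpha)x_*},\qquad\rho=\frac\sigma{\sqrt\lambda}.$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. From step 2 on, there are absorbing states *good* and *bad*, with features $\mathbf e_1$ and $\mathbf e_2$ for every action. The only reward is $1$ at *good* during the last $v$ steps. We treat small and large $\rho$ separately.

**Small noise: $\rho<2\omega$.** At step 1, action $0$ has feature $\mathbf e_1/3$ and leads to *good*. The other actions have feature $(2\mathbf e_1+\mathbf e_2)/3$ and lead to *bad*. Completeness holds with $B=10$, using
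$$w_1(V)=3V(\text{good})\,\mathbf e_1+\big(3V(\text{bad})-6V(\text{good})\big)\mathbf e_2 .$$
The behavior policy always plays $0$.

By (1), along the logged trajectory each step shrinks the target by a factor $1-O(\lambda/K')$ and adds noise of variance at most $\sigma^2/K'$. Hence $\ell(Q_1(s_1,0))\ge v/2$ with probability at least $0.99$. For the other actions,
$$Q_1^i(s_1,a)=2Q_1^i(s_1,0)+\rho\langle\mathbf e_2,g_1^i\rangle/3 .$$
With probability at least $0.99$, the last term changes $\ell$ by at most $(1+\alpha)\rho x_*/3\le v/12$. The algorithm then avoids action $0$ and loses $v\ge\epsilon_M$.

**Large noise: $\rho\ge2\omega$.** Add a *corridor* state, which is also $s_1$, and $JS_0$ *decision* states. Let $\theta=\omega z_0/(2v)\le1/4$. The dynamics are as follows.

- At step 1, action $0$ has feature $\mathbf e_1$. It leads to *good* with probability $1/2+\theta$ and to *bad* otherwise. Actions $\pm1$ have feature $\mathbf e_3$ and lead to the corridor.
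- At steps $h=2,\dots,H_0+1$, every corridor action has feature $\mathbf e_3$. With probability $1/(H_0+2-h)$ it leads to a uniformly random decision state, and otherwise it stays in the corridor.
- At steps $3,\dots,H_0+2$, action $0$ at a decision state has feature $\mathbf e_2$ and leads to *bad*. At the $s$-th state of a block, action $a=\pm1$ has feature $(\mathbf e_1+\mathbf e_2)/2+a(\omega/\rho)u_s$ and leads to *good* or *bad* with equal probability. Here $u_s$ occupies $d_0$ coordinates reserved for that block, disjoint from the first three.

Unreachable states behave like *bad*. At each step, rewards and transitions are mixtures of three fixed laws, weighted by the first three feature coordinates. Completeness thus holds with $B=2$.

The behavior policy plays $0$ or $+1$ with equal probability at step 1, and plays $0$ afterwards. Entering the corridor earns at most $v/2$, while action $0$ earns $v/2+\omega z_0/2$. Always playing $0$ is therefore optimal, and $\kappa=2$. Since $\omega z_0/2\ge\epsilon_M$, it remains to show that the algorithm enters the corridor.

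*Ideal values.* Every $\Lambda_h$ is diagonal, and the reserved coordinates never appear in the data. By (1), they contribute exactly $a\omega X^i_{js}$ to the value of action $a=\pm1$ at a decision state, with $X$ as in Lemma D.1. Let $\bar Q^i,\bar V^i$ be the values in the true MDP when this contribution is added to the reward and the signs $a_{js}$ are played. The corridor leads uniformly to the $N$ decisions, so
$$\bar Q_1^i(s_1,0)=v/2+\omega z_0/2,\qquad\bar Q_1^i(s_1,\pm1)=v/2+\omega Z^i. \tag{8}$$

With probability at least $0.96$, we have $\ell(Z)\ge z_0$ and, for all $(j,s)$,
$$\|X_{js}\|_\infty\le x_*,\qquad|\ell(X_{js})-\ell(-X_{js})|\ge\frac1{100N\sqrt M}. \tag{9}$$
For the last bound, note that $\ell(X)-\ell(-X)$ equals $2\bar X$ plus a function of the independent vector $X-\bar X\mathbf 1$. Its density is therefore at most $\sqrt M/2$.

*Estimation errors.* Let $\eta=(HM)^{-C'}$ for a large constant $C'$. At each step, each of the first three coordinates that is used at a reachable state is logged with probability at least $1/(2H)$. Its next-state law has at most $N+2$ atoms. By Hoeffding's inequality, Gaussian tails and the lower bound on $K$, with probability at least $0.99$ every such coordinate satisfies the following:

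- Its count $n'$ obeys $\lambda/(\lambda+n')\le\eta/2$.
- Its empirical next-state law is within $\eta/2$ of the true law in $\ell_1$.
- Its noise in (1) has absolute value at most $\eta$ for every member.

We claim that $|Q_h^i-\bar Q_h^i|\le(H-h+1)(H+2)\eta\le2H^2\eta$ at reachable states, and argue by backward induction. The fitted transition weights are nonnegative and sum to at most one, and $|\bar V^i|\le H$. Each backup thus adds at most $(H+2)\eta$ to the error.

For large $C'$, the quantity $4(1+\alpha)H^2\eta$ is smaller than each of $\omega/(100N\sqrt M)$, $\omega z_0/2$ and $1$. By (9), the ideal aggregate is at least $3v/8$ in the corridor and for actions $\pm1$ at decision states. It is $0$ for action $0$ at decision states, and at least $1$ at *good*. Together with the gap in (9), this shows that the algorithm plays $a_{js}$ at decision states and truncates only at *bad*. There the ideal value is $0$, so truncation cannot increase the error. The same error bound therefore holds for $V_h^i$ when $h\ge2$, which closes the induction.

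By (8), the ideal aggregate of entering the corridor exceeds that of action $0$ by at least $\omega z_0/2$. The algorithm therefore enters the corridor with probability at least $0.95$. ∎

### D.2 Proof of Lemma D.1

**Case (b).** Here $a_j$ is the sign of $\bar X_j$, so $\bar Z=N^{-1}\sum_j|\bar X_j|$. This has mean $\sqrt{2/(\pi M)}$ and variance at most $1/(MN)$. By Chebyshev's inequality, $\bar Z\ge1/(2\sqrt M)$ with probability at least $0.99$.

The centered vectors $X_j-\bar X_j\mathbf 1$ are independent of the signs, so $\mathbb E\,\mathrm{sd}(Z)^2\le1/N$. Hence $\alpha\,\mathrm{sd}(Z)\le10\alpha/\sqrt N\le1/(4\sqrt M)$ with probability at least $0.99$.

**Case (a).** First consider one block and drop $j$. Let $I(s)=\arg\max_i|X_s^i|$. Then $a_s$ is the sign of $X_s^{I(s)}$. Let $p_i$ be the fraction of states with $I(s)=i$, and put $\chi=\mathbb E\sum_ip_i^2$.

*Step 1: Different states are rarely decided by the same member.* Let $q(x)=\gamma(\{y:|y|>|x|\})$ and $\psi(x)=e^{-Mq(x)/4}$. Since $q(X_s^1)$ is uniform on $[0,1]$, we have $\int\psi\,d\gamma\le4/M$. For $s\ne s'$ and $r=|\langle u_s,u_{s'}\rangle|$, Lemma E.2(b) gives
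$$\begin{aligned}\mathbb P(I(s)=I(s')=1)&\le\mathbb E\big(1-\max\{q(X_s^1),q(X_{s'}^1)\}\big)^{M-1}\\&\le\mathbb E\,\psi(X_s^1)\psi(X_{s'}^1)\le(4/M)^{2/(1+r)}\le16e^2/M^2 .\end{aligned}$$
The quantity $\chi$ is the average of $\mathbb P(I(s)=I(s'))$ over all pairs. Therefore $\chi\le1/S_0+16e^2/M\le120/S_0$, and $n/\chi\ge N/120$.

*Step 2: Leaving one member out.* Let $a_s^{(i)}$ be the sign chosen when member $i$ is removed. Put
$$Y=S_0^{-1}\sum_sa_su_s,\qquad Y^{(i)}=S_0^{-1}\sum_sa_s^{(i)}u_s .$$
The signs $a_s$ and $a_s^{(i)}$ differ only when $I(s)=i$, in which case $a_sX_s^i=|X_s^i|$. Hence $\|Y-Y^{(i)}\|\le2p_i$.

Let $t\ge c\sqrt{\log(2M)}$ be the median of $\max_i|X_s^i|$. Let $P_i$ be the fraction of states with $a_s\ne a_s^{(i)}$ and $|X_s^i|\ge t$. Then
$$\langle Y,g^i\rangle\ge\langle Y^{(i)},g^i\rangle+2tP_i. \tag{10}$$
Exchangeability and the symmetry $g^i\mapsto-g^i$ give $\mathbb EP_i=1/(4M)$ and $\mathbb EP_i^2\le\mathbb Ep_i^2=\chi/M$. The same symmetry shows that $a_sa_{s'}$ has mean zero on the event $I(s)\ne I(s')$. Thus $\mathbb E\|Y\|^2\le\chi$.

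*Step 3: Summing over blocks.* By Lemma E.4, $\sum_jP_{j,i}\ge n/(8M)$ except with probability $\exp(-n/(128M\chi))$.

Given all other members, $\sum_j\langle Y_j^{(i)},g_j^i\rangle$ is a centered Gaussian with variance
$$v_i=\sum_j\|Y_j^{(i)}\|^2\le v_*:=\sum_j\Big(2\|Y_j\|^2+8\sum_lp_{j,l}^2\Big).$$
Since $\mathbb Ev_*\le10n\chi$, we have $v_*\le1000n\chi$ with probability at least $0.99$. Moreover,
$$\mathbb P\Big(\sum_j\langle Y_j^{(i)},g_j^i\rangle<-\frac{tn}{8M},\ v_i\le1000n\chi\Big)\le\exp\Big(-\frac{ct^2n}{M^2\chi}\Big).$$
When $N\ge CM^2$, both exponential bounds are at most $1/(200M)$. A union bound over $i$ and (10) give $\min_iZ^i\ge t/(8M)$ with probability at least $0.98$. ∎

## E Support Lemmas

**Lemma E.1** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11). *Let $\phi_k$ be predictable vectors, and let $\varepsilon_k$ be adapted, conditionally centered and conditionally $R$-sub-Gaussian. Put $\Lambda^k=\lambda I+\sum_{t<k}\phi_t\phi_t^\top$ and $\Lambda=\Lambda^{n+1}$. With probability at least $1-\delta$,*
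$$\Big\|\sum_{k\le n}\phi_k\varepsilon_k\Big\|_{\Lambda^{-1}}^2\le R^2\big(\log\det(\Lambda/\lambda)+2\log(1/\delta)\big).$$
*If $\|\phi_k\|\le1\le\lambda$, then $\sum_{k\le n}\|\phi_k\|^2_{(\Lambda^k)^{-1}}\le2\log\det(\Lambda/\lambda)$.*

**Lemma E.2** (Gaussian hypercontractivity; O'Donnell, 2014, Chapters 9 and 11).

*(a) For $1<r\le2\le q$ and $\psi\in L^2(\gamma)$, in any dimension,*
$$\|\psi^{=j}\|_q\le\Big(\frac{q-1}{r-1}\Big)^{j/2}\|\psi\|_r .$$

*(b) If $X,X'$ are jointly Gaussian standard variables with correlation $\pm r$, where $r\in[0,1]$, and $\psi\ge0$, then $\mathbb E\psi(X)\psi(X')\le\|\psi\|_{1+r}^2$.*

**Lemma E.3.**

*(a) (Haussler & Welzl, 1987.) If $M\ge C(D+\log(1/\delta))$, then with probability at least $1-\delta$, a set of $M$ independent samples from a distribution on $\mathbb R^D$ meets every halfspace of measure at least $0.3$.*

*(b) (Davidson & Szarek, 2001.) A standard Gaussian vector in $\mathbb R^D$ has norm at most $\sqrt D+t$. For $n\ge D$, an $n\times D$ standard Gaussian matrix has smallest singular value at least $\sqrt n-\sqrt D-t$. Each statement fails with probability at most $e^{-t^2/2}$.*

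**Lemma E.4** (Maurer, 2003). *For independent nonnegative random variables $P_j$ and $x>0$,*
$$\mathbb P\Big(\sum_jP_j\le\sum_j\mathbb EP_j-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_j\mathbb EP_j^2}\Big).$$
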